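# Synergy via Coding: Asymptotic Service Capacity for Linear Jobs, and a Cube-Root Law for Regular Service Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that is stuck on a slow task can be released once other servers make that task redundant. Joshi and Kaushal asked how much throughput this effect can create. They bounded it for replication and left the erasure-coded case open. We answer the coded question for large systems. In our model a task is any linear combination of jobs, service times are independent with finite means, coding takes no time, and a task is stopped only when it becomes redundant.

The service capacity never exceeds the sum of the servers' optimal restart rates, which we assume to be finite. Streaming codes attain this sum asymptotically, both for identical servers and for heterogeneous servers with a common positive lower bound on service times and a common upper bound on means. Our main result determines the remaining gap. For $K$ servers of finitely many regular types (Pareto with finite mean is an example), each forming at least a fixed fraction of the system, the gap is $\Theta(K^{1/3})$. The converse covers every adaptive linear coding policy, including policies that idle servers. On identical regular servers, every replication policy falls short by $\Theta(K)$.

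## I. Introduction

Servers in shared clusters occasionally take far longer than usual to finish a task [1]. A standard remedy is to launch more tasks than necessary and cancel the leftovers. With highly variable service times this can even raise throughput, because a cancellation frees a server that was stuck [2].

Joshi and Kaushal [3] asked for the limit of this effect. They considered $K$ servers with an inexhaustible queue, where a running task is stopped only after another copy has finished. They called the largest throughput of an adaptive policy the *service capacity*. For replication they gave heuristic policies and upper bounds, and they named the capacity of erasure-coded systems as an open problem.

We study that problem for jobs that can be combined linearly, with independent service times and no time charged for coding. Two effects govern the answer.

1. *Coding acts as a timeout.* Suppose server $i$, with service time $X_i$, could abandon a task whenever it liked and pay a cancellation delay $\Delta$. Its best completion rate would be
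$$
\rho_i=\sup_{t>0}\frac{\Pr(X_i\le t)}{\mathbb E[\min(X_i,t)]+\Delta\Pr(X_i>t)}. \tag{1}
$$
A suitable code makes slow tasks redundant at nearly the best age. Under the conditions of Theorem 1, the capacity of a large system is therefore asymptotically $\sum_i\rho_i$.

2. *The timeout cannot be exact.* Servers become free at scattered times. A code that links tasks launched far apart cancels them at unequal ages. A code that links only a few tasks is decoded at an unpredictable time. For finitely many regular server types in positive proportions, we prove that the best compromise loses throughput of order exactly $K^{1/3}$ (Theorem 3).

### A. Related Work

**Throughput under replication.** Koole and Righter [2] and Raaijmakers and Borst [4] give aging conditions that favor full replication or no replication. Joshi and Kaushal [3] allow general distributions and delayed replicas. Their upper bounds cover two heterogeneous servers or $K$ identical servers.

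**Restarts.** Luby, Sinclair and Zuckerman [5] showed that a fixed timeout is optimal when attempts can be killed freely. Formula (1), and the fact that it bounds the completion rate, are their argument with a cancellation delay added. Anselmi and Walton [6] study timeouts in queueing networks, and the criterion in our Corollary 1 parallels theirs.

**Coded redundancy.** Codes were used to reduce download latency in [7], [8] and to speed up linear computations in [9]. Duffy and Shneer [10] code across jobs, as we do. Zubeldia [11] also forbids canceling a running task before it is redundant, and finds the stability region for exponential slowdowns. Gao, Iravani and Perry [12] study the stability of heterogeneous $(n,k)$ fork-join systems.

Closest to our first theorem is the work of Aktaş and Soljanin [13]. They compute the cost of one coded job when servers are available on demand, and show that coding can lower this cost for heavy tails. In that setting a long block code launched all at once behaves like a timeout, by the law of large numbers.

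**Streaming codes.** Codes that mix all source symbols introduced so far are well known, and our decoding condition is a form of Martinian's information-debt criterion [14]. Here the resulting cancellation times resemble an isotonic quantile regression of the finishing times. The cube-root risk of isotonic regression [15] suggested the exponent, but we use no result from that literature.

**What is new.** We work with a finite pool of servers whose launch times are produced by the system's own completions and cancellations. We identify the asymptotic capacity of this pool and the exact order of the second term. The main technical step is a converse for all adaptive linear codes, with no block structure assumed. We know of no earlier converse for this class that improves on the restart bound.

## II. Problem Formulation

There are $K$ servers and a central queue that never empties.

### A. Jobs, Tasks and Service Times

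Job $k$ asks for the value of a fixed linear map at an input $x_k$, such as a matrix-vector product. A *task* is a real vector $v$ with finitely many nonzero entries, and it evaluates the map at $\sum_k v(k)x_k$. The unit vector $e_k$ is an uncoded copy of job $k$.

Every task on server $i$ has a service time with distribution $F_i$ on $(0,\infty)$ and finite mean $\mu_i$. Service times are independent. Encoding and decoding take no time. We assume that $\rho_i<\infty$, which holds if $\Delta>0$ or if $F_i(t)=O(t)$ as $t\to0$.

Let $W(t)$ be the span of the tasks completed by time $t$. Job $k$ departs when $e_k\in W(t)$. A running task is canceled at the moment its vector enters $W(t)$, and its server is then unavailable for a time $\Delta\ge0$. Tasks cannot be stopped in any other way. Tasks that finish simultaneously all count as completed.

### B. Scheduling Policy

A policy may give a free server any task outside $W(t)$, or leave it idle. It knows the distributions and the past, and it may randomize. A *replication policy* uses only unit vectors.

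In [3], the server that finishes a replicated job also waits for $\Delta$. A policy here can imitate this by idling, so our upper bounds cover that convention. Our achievability results charge $\Delta$ only to canceled tasks. The two conventions agree when $\Delta=0$.

### C. Performance Metrics

**Definition 1 (Throughput and Service Capacity).** Let $D(T)$ be the number of departures by time $T$. The throughput of a policy is
$$R=\liminf_{T\to\infty}\mathbb E[D(T)]/T.$$
The service capacity $R^*_{\rm code}$ is the supremum of $R$ over all policies. The supremum over replication policies is $R^*_{\rm rep}$.

All our upper bounds also hold with $\limsup$ in this definition.

### D. Main Contributions and Organization

**Example 1.** The running example of [3] has two servers and $\Delta=0$. One server always takes time 2. The other takes time 1 with probability 0.9 and time 20 otherwise. The pair completes 0.845 jobs per unit time without redundancy, and about 1.22 under the adaptive replication policy of [3]. Formula (1) gives $\rho_1=0.5$ and $\rho_2=0.9$. By Theorem 1, a system of many such pairs has coded capacity tending to 1.4 per pair.

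Section III proves the bound $\sum_i\rho_i$ and accounts for the throughput lost relative to it. Section IV presents the streaming code and its guarantees (Theorems 1 and 2). Section V gives the matching converse (Theorem 3) and the separation from replication (Theorem 4). Longer proofs are collected in the Appendix.

### E. Notation

For a service time $X\sim F$, write $\bar F=1-F$ and
$$
M(t)=\mathbb E[\min(X,t)],\qquad G(t)=M(t)+\Delta\bar F(t),\qquad \rho(t)=F(t)/G(t).
$$
Thus $\rho=\sup_{t>0}\rho(t)\ge1/\mathbb E[X]$. The *loss function* is
$$L(t)=\rho\,G(t)-F(t)\ge0,\qquad 0\le t\le\infty.$$
In an expression about a task, these symbols refer to that task's server.

Number the tasks in launch order. Task $j$ has vector $v_j$, launch time $s_j$ and service time $X_j=F^{-1}(U_j)$, where the $U_j$ are independent uniform variables. Its potential finishing time is $f_j=s_j+X_j$. We condition on the policy's own randomness, so $s_j$, $v_j$ and the server of task $j$ are functions of $U_1,\dots,U_{j-1}$.

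Positive constants $c$ and $C$ may change from line to line. They never depend on $K$, $T$ or the policy. A term $O(1)$ is bounded as $T\to\infty$ with $K$ fixed.

## III. The Restart Bound

Let $B_j$ be the age at which task $j$ would be canceled if its service time were infinite. The real and hypothetical systems agree until task $j$ ends, so the task completes exactly when $X_j\le B_j$.

The variable $B_j$ does not depend on $U_j$. Given all the other variables, task $j$ therefore completes with probability $F(B_j)$. It occupies its server for expected time $G(B_j)$, including any cancellation delay.

For a horizon $T$, regard all tasks still running at time $T$ as canceled, and put $B_j^T=\min(B_j,T-s_j)$. Define the total loss
$$
\Lambda(T)=\mathbb E\sum_{j:\,s_j<T}L(B_j^T)+\sum_{i=1}^K\rho_i\,\mathbb E[\text{idle time of server }i\text{ in }[0,T]].
$$

**Lemma 1 (Accounting for Lost Throughput).** *Every policy satisfies*
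$$
\mathbb E[D(T)]\le\mathbb E[\dim W(T)]\le(T+\Delta)\sum_i\rho_i-\Lambda(T). \tag{2}
$$
*In particular, $R^*_{\rm code}\le\sum_i\rho_i$.*

*Proof.* We have $D(T)\le\dim W(T)$, and this dimension is at most the number of completions. The expected number of completions is
$$\mathbb E\sum_j F(B_j^T)=\mathbb E\sum_j\big[\rho\, G(B_j^T)-L(B_j^T)\big].$$
On each server, the occupied and idle times add up to at most $T+\Delta$. ∎

## IV. The Streaming Code

### A. Construction and Decoding

Let $\mathcal E_d=\operatorname{span}(e_1,\dots,e_d)$.

**Definition 2 (Streaming Code of Rate $q$).** Fix $q\in(0,1)$ and put $\phi(j)=\lceil qj\rceil$. Choose $v_j\in\mathcal E_{\phi(j)}$ outside every proper subspace of $\mathcal E_{\phi(j)}$ that is spanned by a subset of $v_1,\dots,v_{j-1}$. Whenever a server is free, it takes the next vector in this list, skipping any vector already in $W(t)$.

Independent Gaussian coefficients meet the requirement almost surely. The policy never idles a server, reads no clock and does not need to know $K$. In its analysis, a skipped vector keeps its index and is treated as a task with $B_j=0$ that occupies no time.

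**Lemma 2 (Decoding Condition).** *Let $\mathcal S$ be a finite set of indices. The vectors $\{v_l:l\in\mathcal S,\ l\le b\}$ span $\mathcal E_{\phi(b)}$ if and only if*
$$
|\mathcal S\cap(a,b]|\ge\phi(b)-\phi(a)\quad\text{for all }0\le a<b. \tag{3}
$$
*If $j\notin\mathcal S$ and $v_j\in\operatorname{span}\{v_l:l\in\mathcal S\}$, then (3) holds for some $b\ge j$.*

*Proof.* The rank $r_b$ of these vectors satisfies $r_b=\min(r_{b-1}+\mathbf 1\{b\in\mathcal S\},\phi(b))$. Hence
$$r_b=\min_{0\le a\le b}\big(\phi(a)+|\mathcal S\cap(a,b]|\big),$$
which gives the first assertion.

For the second, take a minimal dependent subset of $\mathcal S\cup\{j\}$ that contains $j$, and let $b$ be its largest index. The other members span a space containing $v_b$. By the choice of $v_b$, that space is $\mathcal E_{\phi(b)}$. Removing $j$ instead of $b$ from the subset gives the same span. ∎

### B. General Service Times

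**Theorem 1 (Service Capacity of Large Systems).**

*(a) For $K$ identical servers, $R^*_{\rm code}/K\to\rho$ as $K\to\infty$.*

*(b) Fix $x_0,\mu,\varepsilon>0$ and $\Delta\ge0$. There is a constant $C$ such that every system in which all service times are at least $x_0$ and all means are at most $\mu$ satisfies*
$$
(1-\varepsilon)\sum_i\rho_i-C\ \le\ R^*_{\rm code}\ \le\ \sum_i\rho_i .
$$

*In both cases the lower bound is achieved by streaming codes run on disjoint groups of servers.*

In (b), every server may have a different distribution, and atoms are allowed. See Appendix B for the proof.

**Corollary 1 (When Synergy Exists).** *For identical servers with mean $\mu$, we have $R^*_{\rm code}>K/\mu$ for some $K$ if and only if $\mathbb E[X-t\mid X>t]>\mu+\Delta$ for some $t$ with $\bar F(t)>0$.*

*Proof.* Since $\mu=M(t)+\bar F(t)\,\mathbb E[X-t\mid X>t]$, the stated inequality is equivalent to $\rho(t)>1/\mu$. If $\bar F(t)=0$, then $\rho(t)=1/\mu$. Now apply Lemma 1 and Theorem 1(a). ∎

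### C. Regular Service Times

To find the second term, we assume that the best timeout is unique, finite and nondegenerate.

**Definition 3 (Regular Distribution).** For a given $\Delta$, the distribution $F$ is *regular* if it has a bounded density and there is a $t^*\in(0,\infty)$ with the following properties. The density is bounded away from zero near $t^*$, and
$$
c\min\{(t-t^*)^2,1\}\le\rho-\rho(t)\le C(t-t^*)^2\qquad\text{for all }t>0 .
$$

**Example 2.** The Pareto distribution $\bar F(t)=(x_0/t)^\alpha$, $t\ge x_0$, is regular for all $\alpha>1$ and $\Delta\ge0$. To check this, put $g=F/(M+\Delta)$, so that $1/\rho(t)=1/g(t)-\Delta$. With the hazard rate $h(t)=\alpha/t$, we have
$$g'=\bar F\,(h-g)/(M+\Delta).$$
The function $h-g$ is positive at $x_0$ and negative for large $t$. Its derivative is $h'<0$ wherever it vanishes. So $g$ has a single critical point on $(x_0,\infty)$, which is a maximum with $g''<0$.

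For $x_0=1$, $\alpha=2$ and $\Delta=0$, one finds $t^*=2+\sqrt3$, $\rho=4-2\sqrt3$ and $F(t^*)\approx0.928$.

**Theorem 2 (Throughput and Latency of the Streaming Code).** *On $K$ identical regular servers, the streaming code with $q=F(t^*)$ has throughput*
$$R\ge K\rho-CK^{1/3}.$$
*Let $1\le y\le cK^{1/3}$. Call a job late if it departs more than $t^*+yK^{-1/3}$ after the launch of the first task that involves it. The long-run expected number of late jobs per unit time is at most $CKy^{-5/2}$.*

Appendix C contains the proof. In a large system, almost all jobs thus leave within $t^*+o(1)$ of entering service. Under killing and restarting at age $t^*$, a fraction $\bar F(t^*)^n$ of the jobs take longer than $nt^*$.

## V. Upper Bounds on the Service Capacity

### A. Upper Bound for All Adaptive Codes

**Theorem 3 (Cube-Root Law).** *Fix $\Delta\ge0$, $\beta>0$ and finitely many regular distributions, called types. Consider systems of $K$ servers of these types, with at least $\beta K$ servers of each type. For all sufficiently large $K$,*
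$$
\sum_i\rho_i-CK^{1/3}\ \le\ R^*_{\rm code}\ \le\ \sum_i\rho_i-cK^{1/3}.
$$

The lower bound follows by running one streaming code for each type.

A heuristic for block codes explains the exponent. A block formed from the tasks launched during a time $w$ has about $Kw$ members. Their ages differ by about $w$, and the decoding time fluctuates by about $(Kw)^{-1/2}$. Since $L$ is quadratic near $t^*$, the loss rate is of order $K(w^2+1/(Kw))$. This is smallest when $w$ is of order $K^{-1/3}$.

A general code has no blocks, and it may react to what it observes. The next lemma handles arbitrary code structure. Appendix D then handles adaptivity and completes the proof.

**Lemma 3 (A Fixed Code Cannot Imitate a Timeout).** *Let $W_0$ be a subspace. Let $J$ be a finite set of tasks with fixed vectors $v_j$, launch times $s_j$ and timeouts $t_j^*$, and with independent service times that have continuous distributions. Say that $j$ completes if*
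$$v_j\notin W_0+\operatorname{span}\{v_l:l\in J,\ f_l<f_j\}.$$
*Fix a time $\sigma$ and $w>0$, and put $t_1=\sigma-2w$ and $t_2=\sigma+2w$. Call $j$ an error if $f_j\in(t_1,t_2]$ and exactly one of "$j$ completes" and "$X_j\le t_j^*$" holds.*

*Suppose that every task $j$ in a set $I\subseteq J$ of size $n$ satisfies the following:*

- *$|s_j+t_j^*-\sigma|\le w$;*
- *$X_j$ falls on each side of $t_j^*$ with probability at least $\kappa>0$;*
- *$X_j$ falls in each of $(t_j^*-w,t_j^*]$ and $(t_j^*,t_j^*+w]$ with probability at least $\kappa w$.*

*Then the expected number of errors is at least $cw\min(n,w^{-2})$, where $c$ depends only on $\kappa$.*

*Proof.* Assume $n\ge1$. Condition on the service times outside $I$, and let $e$ be the conditional expected number of errors. Let $r(t)$ be the rank of $\{v_j:j\in J,\ f_j\le t\}$ modulo $W_0$, and put
$$
Z=r(t_2)-r(t_1)+\#\{j\in I:f_j\le t_1\},\qquad Y=\#\{j\in I:X_j\le t_j^*\}.
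$$
We show that if errors are few, then $Z$ is nearly constant and yet tracks the fluctuations of $Y$.

The difference $r(t_2)-r(t_1)$ counts the completions in $(t_1,t_2]$. Up to the number of errors, it equals $\#\{j\in J:f_j\in(t_1,t_2],\ X_j\le t_j^*\}$. For $j\in I$, the event $f_j\le t_1$ implies $X_j\le t_j^*$, which in turn implies $f_j\le t_2$. Hence
$$\mathbb E|Z-Y-y_0|\le e, \tag{4}$$
where the constant $y_0$ is the contribution of $J\setminus I$ to that count.

For $j\in I$, let $\theta_j$ be the first time $t$ at which $v_j\in W_0+\operatorname{span}\{v_l:l\ne j,\ f_l\le t\}$, or $\infty$ if there is none. It is independent of $X_j$. As a function of $X_j$, the variable $Z$ equals a constant plus
$$
\mathbf 1\{f_j\le t_2<\theta_j\}+\mathbf 1\{f_j\le t_1,\ \theta_j\le t_1\}.
$$
So $X_j$ changes $Z$ by at most one, and it has no effect when $\theta_j\in(t_1,t_2]$.

If $\theta_j\le t_1$, then $X_j\in(t_j^*-w,t_j^*]$ makes $j$ an error. If $\theta_j>t_2$, then $X_j\in(t_j^*,t_j^*+w]$ does. The Efron–Stein inequality [16] states that $\operatorname{Var}Z\le\sum_j\mathbb E\operatorname{Var}(Z\mid X_l,\ l\ne j)$ for a square-integrable function of independent variables. It gives
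$$
\operatorname{Var}Z\le\sum_{j\in I}\Pr(\theta_j\notin(t_1,t_2])\le\frac{e}{\kappa w}. \tag{5}
$$

Finally, $Y$ is a sum of independent indicators with variance $\nu\ge\kappa^2n$. Its fourth central moment is at most $3\nu^2+\nu$. Hölder's inequality, followed by (4) and (5), yields
$$
c\sqrt n\le\frac{\nu^{3/2}}{\sqrt{3\nu^2+\nu}}\le\mathbb E|Y-\mathbb EY|\le\sqrt{\frac e{\kappa w}}+2e .
$$
Thus $e\ge c\min(nw,\sqrt n)\ge cw\min(n,w^{-2})$. ∎

### B. Upper Bound for Replication

**Theorem 4 (Replication Loses a Fixed Fraction).** *For identical regular servers there is a $c>0$ such that $R^*_{\rm rep}\le(1-c)K\rho$ for every $K$.*

This is proved in Appendix E. Together with Theorem 2, it shows that on many identical regular servers the streaming code beats every adaptive replication policy by a fixed factor. That includes the optimal solution of the decision process in [3].

## VI. Concluding Remarks

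For linear jobs and large systems, the rule that only redundant tasks may be stopped costs little. Under the conditions of Theorem 1, coding asymptotically recovers everything that killing tasks could gain. Under those of Theorem 3, the remaining loss has order $K^{1/3}$, and no adaptive code improves on the order achieved by a fixed streaming code.

We have not determined the constant in the cube-root law, or the order of the gap for distributions with atoms. The streaming code is dense, and it would be useful to obtain the same guarantee with sparse codes. Response times under an external arrival process also remain to be studied.

## Appendix

### A. Estimates for the Streaming Code

Let $N=N(T)$ be the number of indices handed out by time $T$, including skipped ones. By Lemma 2, the vectors $v_1,\dots,v_N$ have rank $\phi(N)$. At most $K$ of them lie outside $W(T)$, so
$$qN\le\dim W(T)+K. \tag{6}$$
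In particular, $\mathbb EN<\infty$ by Lemma 1. For every integer $m\ge1$, telescoping gives
$$\sum_{j\le N}\big(\min(s_{j+m},T)-s_j\big)\le mT. \tag{7}$$

We also need a maximal form of Hoeffding's inequality. If $S_n$ is the sum of the first $n$ terms of an i.i.d. Bernoulli($p$) sequence and $0<\epsilon\le1$, then
$$\Pr\big(S_n\le(p-\epsilon)n+2\text{ for some }n\ge m\big)\le e^{8-2\epsilon^2m}. \tag{8}$$
Indeed, $\exp(4\epsilon(pn-S_n)-2\epsilon^2n)$ is a nonnegative supermartingale by Hoeffding's lemma [16], and on this event it reaches $e^{2\epsilon^2m-8}$. By symmetry, the same bound holds for $S_n\ge(p+\epsilon)n-2$.

**Lemma 4 (Timely Decoding).** *Suppose that $F_i(t)\ge q+\epsilon$ for every server, where $\epsilon>0$. Put $\xi_l=\mathbf 1\{U_l\le q+\epsilon\}$ and $\delta=2e^{8-2\epsilon^2m}$. Call the index $j$ bad if, for some $0\le a<j$,*
$$\sum_{a<l\le j+m,\ l\ne j}\xi_l<q(j+m-a)+1.$$

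1. *If $j$ is not bad, then $\mathcal E_{\phi(j)}\subseteq W(s_{j+m}+t)$.*
2. *The expected number of bad indices $j\le N$ is at most $\delta\,\mathbb EN+O(1)$.*
3. *The throughput is at least $q\liminf_{T\to\infty}\mathbb E[N(T)]/T$.*

*Proof.* (1) Let $Q(b)=\sum_{l\le b}\xi_l-\phi(b)$. If $j$ is not bad, then $Q(j+m)\ge Q(a)$ for all $a<j$. A maximizer $b$ of $Q$ on $[j,j+m]$ therefore satisfies (3) with $\mathcal S=\{l\le b:\xi_l=1\}$. Each $l\in\mathcal S$ has $X_l\le t$. By time $s_{j+m}+t$ it has completed, been canceled or been skipped, so its vector lies in $W(s_{j+m}+t)$. Now apply Lemma 2.

(2) We may assume $\epsilon^2m\ge1$, since otherwise $\delta>1$. For $r\ge1$, consider the event that $j$ is bad through some $a\in[j-rm,j-(r-1)m)$. Reading the sum backward from $j+m$, (8) bounds its probability by $e^{8-2\epsilon^2rm}$.

This event involves only the $U_l$ with $l>j-rm$. It is therefore independent of $\{N\ge j-rm\}$, which contains $\{N\ge j\}$. Summing over $j$ and $r$ bounds the expected count by
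$$\sum_{r\ge1}(\mathbb EN+rm)\,e^{8-2\epsilon^2rm}\le\delta\,\mathbb EN+Cm.$$

(3) Apply part 1 to the largest index $j\le N-m$ that is not bad, taking $j=0$ if there is none. Part 2 then gives $\mathbb E[D(T+t)]\ge q(1-\delta)\mathbb EN-O(1)$. Let $T\to\infty$ and then $m\to\infty$. ∎

### B. Proof of Theorem 1

The upper bounds are Lemma 1. For the lower bounds, first consider a group of $k$ servers that all satisfy $F_i(t)\ge q+\epsilon$, $M_i(t)\le\bar M$ and $\mu_i\le\mu$. We claim that the streaming code on this group has throughput
$$
R\ge\frac{q\,(k-m)}{\bar M+\Delta(1-q)+\mu\delta}. \tag{9}
$$

By Lemma 4, a task that is not bad runs within $[0,T]$ for at most $\min(X_j,t)+\min(s_{j+m},T)-s_j$. A bad task runs for at most $X_j$. By (6), at most $(1-q)N+k$ tasks are canceled by time $T$.

The server of task $j$, the event $\{j\le N\}$ and the badness of $j$ do not depend on $U_j$. Since no server idles, (7) and Lemma 4 give
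$$
kT\le\big(\bar M+\Delta(1-q)+\mu\delta\big)\,\mathbb EN+mT+O(1).
$$
Part 3 of Lemma 4 now yields (9).

For (a), fix $t$ with $F(t)>0$, and take $q=F(t)-\epsilon$ and $\bar M=M(t)$. In (9), let $K\to\infty$, then $m\to\infty$, then $\epsilon\to0$. This gives $\liminf R^*_{\rm code}/K\ge\rho(t)$. Take the supremum over $t$.

For (b), fix a small $\gamma>0$ and choose $t_i\ge x_0$ with $\rho_i(t_i)\ge\rho_i-\gamma$. Assign to server $i$ the following three multiples of $\gamma$:

- $t$ is $\min(t_i,\mu/\gamma)$, rounded up;
- $q$ is $F_i(t)-\gamma$, rounded down;
- $\bar M$ is $M_i(t)$, rounded up.

Markov's inequality gives $q\ge F_i(t_i)-3\gamma$, and we also have $\bar M\le M_i(t_i)+2\gamma$. Take $\epsilon=\gamma$, and choose $m$ so that $\mu\delta\le\gamma$. Since $G_i(t_i)\ge x_0$,
$$
\frac{q}{\bar M+\Delta(1-q)+\mu\delta}\ge\rho_i-C'\gamma,
$$
where $C'$ depends only on $x_0$ and $\Delta$. Because $\rho_i\ge1/\mu$, the right side is positive and at least $(1-\varepsilon)\rho_i$ when $\gamma$ is small.

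Group the servers by their triples, and give each group its own stream of jobs. The number of groups is bounded in terms of $\mu$ and $\gamma$. The term $m$ in (9) costs each group at most $m/x_0$. Summing over the groups proves (b). ∎

### C. Proof of Theorem 2

We first fix constants for the rest of the Appendix. Choose $\eta\in(0,1]$ so that, for every type, $8\eta\le t^*$ and the density is at least $c$ on $[t^*-4\eta,t^*+4\eta]$. Since $L(b)=G(b)(\rho-\rho(b))$, regularity gives
$$
\begin{aligned}
L(b)&\le C\min\{(b-t^*)^2,\eta^2\}&&\text{for all }b, &&\text{(10)}\\
F(b)+G(b)&\le CL(b)&&\text{if }|b-t^*|\ge\eta/2, &&\text{(11)}\\
b&\le CL(b)&&\text{if }b\le t^*/2, &&\text{(12)}\\
|F(b)-F(t^*)|^2&\le CL(b)&&\text{if }b\ge t^*/2. &&\text{(13)}
\end{aligned}
$$
These use, respectively, the finite mean, the bound $F\le\rho G$, the bound $G(b)\ge b\bar F(t^*)$ for $b\le t^*$, and the bounded density.

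Now let $q=F(t^*)$. Finishing times are almost surely distinct, so completed tasks are linearly independent. Hence at most $\phi(N)\le qN+1$ of the first $N$ tasks ever complete. These $N$ tasks occupy all servers throughout $[0,T]$. Therefore
$$
\rho KT\le q\,\mathbb EN+1+\mathbb E\sum_{j\le N}L(B_j). \tag{14}
$$

Let $A(x)$ be the expected number of $j\le N$ with $|B_j-t^*|>x$. By (10), the last term in (14) is at most $C\int_0^\eta xA(x)\,dx$. By (2) and (6), $A(x)\le\mathbb EN\le CKT$ for $T\ge1$.

Fix $x\le\eta$. A task counted by $A(x)$ has $X_j>t^*+\eta$ with conditional probability $\bar F(t^*+\eta)>0$. In that case it either runs beyond age $t^*+x$, or it is canceled or skipped before age $t^*-x$. Up to a constant factor, it suffices to count these two kinds of task.

By (7), all but $4mT/x+2m$ of the indices $j\le N$ satisfy
$$j>m,\qquad s_{j+m}-s_j\le x/2,\qquad s_j-s_{j-m}\le x/2.$$
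Consider such an index.

*Tasks that end too late.* Apply Lemma 4 with $t=t^*+x/2$ and $\epsilon=F(t)-q\ge cx$. Unless $j$ is bad, the first $\phi(j)$ jobs have departed by time $s_j+t^*+x$, and task $j$ has ended.

*Tasks that end too early.* Suppose $j$ is canceled or skipped before age $t^*-x$. Apply Lemma 2 to the set $\mathcal S$ of tasks completed by that moment. For some $b\ge j$, more than $q(b-j+m)-1$ of the indices in $(j-m,b]$ belong to $\mathcal S$. Each of these has service time at most $t^*-x/2$.

Since $F(t^*-x/2)\le q-cx$, (8) shows that so many short service times occur, for some $b\ge j$, with probability at most $e^{8-cx^2m}$. This event is independent of $\{N\ge j-m\}$.

Combining the two cases gives
$$A(x)\le C\big(KTe^{-cx^2m}+mT/x+m\big).$$
For $x=yK^{-1/3}\le\eta$ with $y\ge1$, take $m=\lceil K^{2/3}y^{-3/2}\rceil$. The number inside the ceiling is at least one, and $x^2m\ge\sqrt y$. So, for $T\ge1$,
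$$A(x)\le CKT\,y^{-5/2}.$$
It follows that
$$
\int_0^\eta xA(x)\,dx\le CK^{1/3}T\int_0^\infty y\min(1,y^{-5/2})\,dy\le CK^{1/3}T.
$$
Together with (14) and part 3 of Lemma 4, this proves the throughput bound.

For the latency bound, note that distinct jobs are first involved in distinct tasks. By the first case above, the first task of a late job is either bad or one of the excluded indices. The expected number of such indices is at most $CKTy^{-5/2}$. ∎

### D. Proof of the Upper Bound in Theorem 3

Fix any policy. Stop the system at a large time $T$ as in Section III, and write $B_j$ for $B_j^T$ and $\Lambda$ for $\Lambda(T)$. By Lemma 1, it suffices to prove $\Lambda\ge cK^{1/3}T$. We may therefore assume that
$$\Lambda\le K^{1/3}T. \tag{15}$$

Let $\tau$ be the smallest value of $t^*$ among the types, and call one type attaining it the *lead type*. Put $w=K^{-1/3}$, with $K$ large enough that $w\le\eta/2$. For $u\in[0,T-2\tau]$, define
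$$
t_0=u+3\eta,\qquad t_1=u+\tau-2w,\qquad t_2=u+\tau+2w,\qquad t_3=u+\tau+2\eta .
$$
All integrals over $u$ are taken over this range. Finishing times are almost surely distinct, so each completion raises $\dim W$ by one.

**Step 1: A frozen system makes many errors.** Let $J$ be the set of tasks running at time $t_0$. The *frozen system* continues from $t_0$ with the same service times but launches nothing further. Define errors as in Lemma 3, with $\sigma=u+\tau$ and with each task's timeout equal to the $t^*$ of its type. Let $\widetilde{\rm Err}(u)$ count the errors among $J$ in the frozen system. Let ${\rm Err}(u)$ count them when "completes" refers to the real system.

Let $I$ consist of the lead-type tasks in $J$ with $|s_j-u|\le w$, and put $n(u)=|I|$. Given the history up to $t_0$, the service times in $J$ are independent, each conditioned to exceed the task's current age. The ages in $I$ are at most $4\eta\le\tau-4\eta$. So Lemma 3 applies with $W_0=W(t_0)$ and a fixed $\kappa$. Since $w^{-2}=Kw$,
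$$
\mathbb E\,\widetilde{\rm Err}(u)\ge cw\,\mathbb E\min(n(u),Kw). \tag{16}
$$

**Step 2: Real errors cost throughput.** Fix $\gamma\in(0,1]$. Consider a task $j$, and condition on all variables except $U_j$.

Suppose $B_j\ge t^*/2$. Exactly one of "$j$ completes" and "$X_j\le t^*$" holds with probability $|F(B_j)-F(t^*)|$. By (13), this is at most $\gamma w+CL(B_j)/(\gamma w)$. The set of $u$ for which $f_j\in(t_1,t_2]$ has length at most $4w$. The expected number of tasks with $B_j\ge t^*/2$ is at most $CKT$, since each has expected running time at least $M(t^*/2)$.

Suppose instead that $B_j<t^*/2$. Membership in $J$ requires $t_0\in[s_j,s_j+B_j)$, which confines $u$ to an interval of length $B_j$. For each such $u$, the probability that $f_j\in(t_1,t_2]$ is at most $Cw$. By (12), the task contributes at most $CwL(B_j)$.

Summing over all tasks gives
$$
\int\mathbb E\,{\rm Err}(u)\,du\le C\gamma Kw^2T+C\Lambda/\gamma. \tag{17}
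$$

**Step 3: Preventing errors by later launches also costs throughput.** Let $V$ be the span of the tasks with $s_j+t^*\le t_2$. By the choice of $\tau$, all of them are launched before $t_0$. Call task $k$ a *helper* if $t_0<s_k\le t_2$ and
$$
v_k\in V+\operatorname{span}\{v_j:j<k,\ f_j\le t_2\}.
$$
This property is determined by $U_1,\dots,U_{k-1}$. Let $H(u)$ be the number of helpers that complete by time $t_2$. We claim that
$$\widetilde{\rm Err}(u)\le{\rm Err}(u)+H(u). \tag{18}$$

At every time, the frozen span is contained in the real span. So a task of $J$ that completes in the real system also completes in the frozen one. Let $\mathcal X$ be the set of frozen errors that are not real errors. Each $j\in\mathcal X$ completes only in the frozen system, and it has $X_j>t^*$ and $f_j\le t_2$. Hence $v_j\in V\cap W(t_2)$.

Let $W'$ be the span of $W(t_0)$ and the tasks of $J$ that complete in the real system by $t_2$. The frozen completions are independent modulo $W(t_0)$, so the vectors of $\mathcal X$ are independent modulo $W'$. Therefore
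$$|\mathcal X|\le\dim\big((V+W')\cap W(t_2)\big)-\dim W'.$$

We obtain $W(t_2)$ from $W'$ by adjoining the tasks launched after $t_0$ and completed by $t_2$. Adjoin them in launch order. Adjoining $v_k$ to the current space $P\supseteq W'$ raises $\dim((V+W')\cap P)$ by at most one, and only if $v_k\in V+P$. In that case $k$ is a helper. This proves (18).

We now bound $\mathbb EH(u)$, which is at most $\mathbb E\sum_{k\text{ helper}}F(B_k)$.

A task is a helper only for $u$ in a set of length at most $2\tau$. By (11), helpers with $B_k\le t^*-\eta/2$ therefore contribute at most $C\Lambda$ to $\int\mathbb EH(u)\,du$.

Each remaining helper has conditional probability at least $c$ of completing at an age in $(t^*-\eta,t^*-\eta/2]$. Such a completion happens after time $t_0+\tau-\eta=t_3$. So the expected number of these helpers is at most $C$ times the expected number of helpers that complete after $t_3$.

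Helpers that complete after $t_3$ lie in $V+W(t_3)$ and are independent modulo $W(t_3)$. Their number is thus at most the number of tasks in the definition of $V$ that are still running at $t_3$. Each of those has age at least $t^*+\eta$. The integral over $u$ of their expected number is at most
$$
\mathbb E\sum_j\big(\min(X_j,B_j)-t^*-\eta\big)^+\le\mathbb E\sum_jM(B_j)\,\mathbf 1\{B_j\ge t^*+\eta\}\le C\Lambda,
$$
again by (11). Altogether,
$$\int\mathbb EH(u)\,du\le C\Lambda. \tag{19}$$

**Step 4: Launch times are spread out.** We show that
$$\int\mathbb E\min(n(u),Kw)\,du\ge cKwT. \tag{20}$$
Only lead-type servers are considered in this step. The idea is that completions occur at scattered times, and most are quickly followed by a launch.

Call a task an *anchor* if it completes at an age in $(\tau/2,\tau]$. The lead-type servers have total time at least $\beta KT$. By (11), idle periods and tasks with $|B_j-\tau|\ge\eta/2$ use at most $C\Lambda$ of this time in expectation. Every other task has bounded expected occupation time and is an anchor with probability at least $c$. By (15), the expected number of anchors is at least $cKT$ when $K$ is large. At most $7K$ anchors end after $T-3\tau$, and we discard these.

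Say that a task ends *young* if it ends at age at most $\tau/2$. Say that a server *wastes* time when it is idle or is occupied by a task that is canceled young, including the cancellation delay. By (11), the expected total waste is at most $C\Lambda$.

Call a task *eligible* if it is launched within time $w$ after an anchor completes on the same server, and all tasks in between were canceled young. Eligibility is known at launch. For each anchor, one of the following occurs:

1. its server wastes the next $w$ time units;
2. it is followed by an eligible task that completes young;
3. it is followed by an eligible task that runs beyond age $\tau/2$.

Anchors on one server end more than $w$ apart. So the first case occurs at most $C\Lambda/w\le CK^{2/3}T$ times in expectation.

By (11), an eligible task completes young with conditional probability at most $CL(B_j)+\mathbf 1\{B_j>\tau/2\}$. It runs beyond age $\tau/2$ with conditional probability $\bar F(\tau/2)\mathbf 1\{B_j>\tau/2\}$. The expected count of the second case is therefore at most $C\Lambda$ plus $C$ times that of the third. For large $K$ and $T$, the third case must then occur at least $cKT$ times in expectation.

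Let $a(u)$ be the number of anchors that complete in $(u-w,u]$, and let $a'(u)$ count those in the third case. The eligible task that follows each of the latter belongs to $I$. Hence
$$a'(u)\le n(u),\qquad\int\mathbb Ea'(u)\,du\ge cKwT.$$

An anchor counted by $a(u)$ was running at time $u-w$. Given the history at that time, each running task independently has $f_j\le u$ and $X_j\le\tau$ with probability at most $Cw/\bar F(\tau)$. Since $Kw\ge1$, this gives $\mathbb E[a(u)^2]\le C(Kw)^2$.

For $\lambda\ge1$, the inequality $\min(x,y)\ge x-x^2/y$ gives
$$
\min(n,Kw)\ge\frac1\lambda\min(a',\lambda Kw)\ge\frac1\lambda\Big(a'-\frac{a^2}{\lambda Kw}\Big).
$$
Take expectations, integrate, and choose $\lambda$ to be a large constant. This proves (20).

**Step 5: Conclusion.** Combining (16)–(20) gives
$$cKw^2T\le C\gamma Kw^2T+C\Lambda/\gamma,$$
with constants independent of $\gamma$. Choose $\gamma$ to be a small constant. Then $\Lambda\ge cKw^2T=cK^{1/3}T$. ∎

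### E. Proof of Theorem 4

Stop the system at time $T$ as in Appendix D. Call a completion *off target* if the completing task has $|B_j-t^*|\ge\eta/2$. By (11), the expected number of such completions is at most $C\Lambda$.

Let $j$ be the first copy of a job, with $s_j\le T-2t^*$, and condition on $U_1,\dots,U_{j-1}$. We show that the job is completed off target with probability at least $c$. Let $\mathcal A$ be the event that a second copy would be launched by time $s_j+2\eta$ if $X_j$ were infinite. This event does not depend on $U_j$.

Suppose $\mathcal A$ fails. With probability at least $c$, we have $X_j\in(t^*+\eta/2,t^*+\eta]$. If $j$ then completes the job, we have $B_j>t^*+\eta/2$. If another copy $k$ completes it, then $B_k\le f_j-s_k<t^*-\eta$.

Suppose $\mathcal A$ holds. With probability at least $c$, we have $X_j\in(t^*-4\eta,t^*-3\eta]$, and the second copy is then actually launched. With further conditional probability at least $c$, its service time is at most $t^*-3\eta$. In this case the second copy forces $B_j\le t^*-\eta$, and the first forces $B_k\le t^*-3\eta$ for every other copy $k$.

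In both cases the completion is off target. Hence $\Lambda\ge c\,\mathbb E[D(T-2t^*)]$, and Lemma 1 gives
$$(1+c)\,\mathbb E[D(T-2t^*)]\le K\rho\,(T+\Delta).$$
Divide by $T$ and let $T\to\infty$. ∎
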